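# Mirrored Sampling and Sequential Selection on Nonsmooth Convex Functions: An Exponential Gap Between Comma and Plus Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper analyzes the $(1,\lambda)$-ES with mirrored sampling and sequential selection on all measurable functions with convex sub-level sets and no plateaus. No smoothness or continuity is assumed. Let $\lambda$ be even and at most the dimension $d$. If a sub-level set contains a ball of radius $r$ centered within distance $R\le e^dr$ of the start, the strategy with a suitable constant step-size reaches it in $O(\lambda dR^2/r^2)$ evaluations with probability at least $3/4$. For fixed $\lambda$ and $R/r$ up to order $\sqrt d$, no algorithm can save more than a logarithmic factor in the worst-case number of comparisons. If the sub-level sets have aspect ratio at most $\kappa\le e^d$, a path length rule that needs only an upper bound on $\kappa$ gives linear convergence with rate $-\Omega(1/(\lambda d\kappa^2))$. In contrast, on an explicit norm and from half of the starting points, the isotropic elitist variants need $\exp(\Omega(\min\{\kappa^2,d\}))$ evaluations to gain a constant factor, under every step-size rule. The main tool is a progress inequality derived from Gaussian isoperimetry.

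**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

**Keywords:** Evolution Strategies, Mirroring, Sequential Selection, Comma Selection, Nonsmooth Optimization

## 1. INTRODUCTION

An evolution strategy (ES) minimizes $f:\mathbb R^d\to\mathbb R$ by ranking Gaussian perturbations of a parent. Under plus selection the parent survives unless an offspring is at least as good. Under comma selection it is always replaced. Mirrored sampling uses each perturbation with both signs, and sequential selection ends the iteration at the first success [5].

Auger, Brockhoff and Hansen [2] showed that these two ideas improve the normalized convergence rate of the (1+1)-ES on the sphere from $-0.202$ to $-0.235$. The resulting elitist strategy is the limit for $\lambda\to\infty$ of the comma strategy, denoted $(1,\lambda^{\rm s}_{\rm ms})$-ES. In their simulations it is at most 5% faster than the comma strategy with $\lambda=4$. They describe the purpose of sequential selection as obtaining elitist speed while keeping the robustness of comma selection. The sphere measures the speed, but it cannot show what robustness is kept.

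Beyond the sphere, the convergence rate proofs for such strategies that we know rely on smooth level sets or on a lower bound for the success probability [1, 6, 18]. Both can fail at the kinks of a convex function. Ridges can cause premature convergence of the (1+1)-ES [7], and comma selection has been found to outperform plus selection on ridge models [12]. We know of no guarantee for a standard comma strategy on general convex functions.

For other algorithms more is known. Let $f$ be convex and $L$-Lipschitz, with a minimizer within distance $R$. Using *function values* at mirrored points, accuracy $\varepsilon$ is reached in $O(dL^2R^2/\varepsilon^2)$ evaluations [16]. Comparison-based methods that reconstruct normals of level sets reach this order up to logarithms, under smoothness or regularity assumptions [15, 20]. For very small $\varepsilon$, geometric cutting methods need fewer evaluations [13].

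We prove that the unmodified $(1,\lambda^{\rm s}_{\rm ms})$-ES, with fixed even $\lambda$ and a suitable step-size, matches the value-based bound without a logarithmic loss whenever $LR/\varepsilon\le e^d$. The result needs only convex sub-level sets and the absence of plateaus. Its elitist limit can be exponentially slower. On one explicit norm, the comma strategy needs $O(d^2)$ evaluations where the elitist strategies of [2] need $e^{\Omega(d)}$, even with omniscient step-sizes.

Section 2 defines the algorithm and the function class. Section 3 proves the progress inequality. Section 4 deduces hitting times, linear convergence and tolerance to unreliable comparisons. Section 5 contains the lower bounds.

**Notations:** $N,N_1,N_2,\dots$ are independent standard normal vectors with law $\gamma$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The closed Euclidean ball is $B(z,r)$. We repeatedly use $\Pr(\|N\|>\sqrt d+t)\le e^{-t^2/2}$.

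## 2. THE $(1,\lambda)$-ES WITH MIRRORED SAMPLING AND SEQUENTIAL SELECTION

### 2.1 Algorithm Description

Throughout, $\lambda=2\ell$ is even. Algorithm 1 is the comma strategy of [2, 5]. An iteration costs at most $\lambda$ evaluations and $2\lambda$ comparisons.

**Algorithm 1** One iteration of the $(1,\lambda^{\rm s}_{\rm ms})$-ES.

```
given: parent X_k, step-size σ_k
draw N_1, ..., N_ℓ
for Y = X_k + σ_k N_1, X_k − σ_k N_1, ..., X_k + σ_k N_ℓ, X_k − σ_k N_ℓ do
    if f(Y) ≤ f(X_k) then return X_{k+1} = Y
return X_{k+1} = the best of the λ offspring
```

Any random vector $M$ chosen among $\pm N_1,\dots,\pm N_\ell$ satisfies
$$E\|M\|^2\le d+\Big(\sum_j\operatorname{Var}\|N_j\|^2\Big)^{1/2}=d+\sqrt{\lambda d}.\tag{1}$$

**Path length control:** Besides prescribed step-sizes, we study a block version of cumulative step-size adaptation [8]. Its only parameter is a horizon $n$. Put $D=\max\{d,\lambda,\ln n\}$. The step-size $\sigma$ stays fixed for $n$ iterations. It is then doubled if the net displacement of the parent over this block is at least $200\,\sigma\sqrt{Dn}$, and halved otherwise.

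### 2.2 Objective Functions

DEFINITION 1. *A Borel function $f:\mathbb R^d\to\mathbb R$ is* admissible *if all sub-level sets $\{f\le c\}$ are convex and $\{f=c\}$ is Lebesgue-null for every $c>\inf f$. It is* $\kappa$-conditioned *around $x^\ast$ if, in addition, for every $r>0$ some sub-level set $S$ satisfies*
$$B(x^\ast,r)\subseteq S\subseteq B(x^\ast,\kappa r).$$

Every convex function is admissible, because a level set above the infimum lies in the boundary of a convex set. Every norm is $\kappa$-conditioned for some $\kappa$. A $\mu$-strongly convex function with $L$-Lipschitz gradient is $\sqrt{L/\mu}$-conditioned. Both properties are preserved by strictly increasing transformations of $f$.

## 3. EXPECTED PROGRESS WITHOUT SMOOTHNESS

**How can progress be bounded without a gradient?** Suppose a ball of good points lies at some distance from the parent. Near the parent, $f$ then decreases along a whole cone of directions. The set of mutations that win the selection is therefore stable under translation by that cone. Such a set has a large first moment along the axis of the cone, however irregular its boundary is.

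### 3.1 Preliminary Results and Definitions

For $\|v\|>s>0$ define the convex cone
$$C(v,s)=\{t(v+w):t\ge0,\ \|w\|\le s\}.$$
A set $A$ with $A+C(v,s)\subseteq A$ is Lebesgue measurable, since each line parallel to $v$ meets its boundary at most once.

The Gaussian isoperimetric inequality [4, 17] states that the open $t$-neighborhood of a measurable set $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+t)$. We combine it with differentiation under a shift, a device familiar from threshold results for monotone sets [9].

LEMMA 1. *If $A+C(v,s)\subseteq A$ and $\gamma(A)\le1/2$, then*
$$E[\langle N,v\rangle1_A(N)]\ge\sqrt{2/\pi}\;s\,\gamma(A).$$

PROOF. Assume $\gamma(A)>0$. For $t>0$, the set $A-tv$ contains the $ts$-neighborhood of $A$. Hence
$$E\big[1_A(N)e^{t\langle N,v\rangle-t^2\|v\|^2/2}\big]=\gamma(A-tv)\ge\Phi\big(\Phi^{-1}(\gamma(A))+ts\big).$$
Equality holds at $t=0$. Differentiating there gives $E[\langle N,v\rangle1_A]\ge s\,\varphi(\Phi^{-1}(\gamma(A)))$. The function $\varphi\circ\Phi^{-1}$ is concave, vanishes at $0$ and equals $1/\sqrt{2\pi}$ at $1/2$, which gives the claim. □

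The next lemma provides the cone.

LEMMA 2. *Let $f$ be admissible, $B(z,r)\subseteq S=\{f\le c\}$ and $x\notin S$. Let $\sigma,\rho>0$ satisfy $s:=r-2\sigma\rho>0$. Put $v=z-x$, $C=C(v,s)$, $K=B(0,\rho)$ and $h(u)=\max\{f(x+\sigma u),c\}$. Then:*

*(i) if $u,u'\in K$ and $u'-u\in C$, then $h(u')\le h(u)$;*

*(ii) the set $\{u\in K:h(u)=h(-u)>c\}$ is null.*

PROOF. (i) Write $u'-u=t(v+w)$ with $\|w\|\le s$, and let $y=x+\sigma u$ and $y'=x+\sigma u'$. The point $b=y+v+w=z+\sigma u+w$ belongs to $B(z,r)$, and $y'=y+\sigma t(b-y)$. Since $\|v\|>r$,
$$\|b-y\|>r-s=2\sigma\rho\ge\|y'-y\|.$$
Thus $y'$ lies on the segment $[y,b]$, and $f(y')\le\max\{f(y),c\}$.

(ii) Suppose the set contains $u$ and $u'=u+tv$ with $t>0$. By (i),
$$h(u')\le h(u)=h(-u)\le h(-u')=h(u').$$
By (i) again, $h$ is constant and larger than $c$ on $K\cap(u+C)\cap(u'-C)$. This set contains a neighborhood of $(u+u')/2$, which contradicts admissibility. So every line parallel to $v$ meets the set at most once, and Fubini's theorem applies. □

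### 3.2 The Progress Inequality

THEOREM 1. *Let $f$ be admissible, $B(z,r)\subseteq S=\{f\le c\}$, $x\notin S$, $D\ge\max\{d,\lambda\}$ and $10\sigma\sqrt D<r$. Let $X'$ result from one iteration of Algorithm 1 from $x$ with step-size $\sigma$. There is a random vector $M\in\{\pm N_1,\dots,\pm N_\ell\}$ such that, almost surely, $X'=x+\sigma M$ or $X'\in S$, and*
$$E\langle M,z-x\rangle\ge\sqrt{2/\pi}\,\big(r-10\sigma\sqrt D\big)-\lambda e^{-4D}\|z-x\|.\tag{2}$$
*If $\operatorname{dist}(x,S)>5\sigma\sqrt D$, then $X'=x+\sigma M$ almost surely.*

PROOF. We use the notation of Lemma 2 with $\rho=5\sqrt D$.

*An auxiliary selection.* Extend $h$ from $K$ to $\mathbb R^d$ by
$$H(u)=\inf\{h(u'):u'\in K,\ u-u'\in C\},\qquad\inf\emptyset=+\infty.$$
Then $H=h$ on $K$, and adding an element of $C$ never increases $H$. Write $u\prec u'$ if $(H(u),-\langle u,v\rangle)$ is lexicographically smaller than $(H(u'),-\langle u',v\rangle)$. We have $u+w\prec u$ for every nonzero $w\in C$. Almost surely, $\prec$ orders the $\lambda$ vectors $\pm N_j$ without ties.

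Call the $\prec$-smaller vector of each pair its *winner*. Let $N^\circ$ be the first winner with $H\le f(x)$ or, if there is none, the $\prec$-smallest winner.

*Its expected progress.* Fix $j$ and condition on all $N_i$ with $i\neq j$. Let $A_j$ be the set of vectors $u$ that are selected when the $j$-th pair is $\{u,-u\}$. If an earlier winner has $H\le f(x)$, then $A_j$ is empty. Otherwise $u\in A_j$ means that

- $u\prec-u$, and
- $H(u)\le f(x)$, or $u$ precedes all other winners.

Both conditions are preserved when an element of $C$ is added to $u$, so $A_j+C\subseteq A_j$. Moreover, $A_j$ and $-A_j$ are disjoint, so $\gamma(A_j)\le1/2$. Exactly one vector is selected, so $2\sum_jE\gamma(A_j)=1$. Lemma 1 now gives
$$E\langle N^\circ,v\rangle=2\sum_jE\big[\langle N_j,v\rangle1_{A_j}(N_j)\big]\ge\sqrt{2/\pi}\;s.$$

*Comparison with the algorithm.* Write $X'=x+\sigma N^\ast$, and let $\Omega$ be the event that all $N_j$ lie in $K$. We claim that $N^\ast=N^\circ$ almost surely on $\Omega\cap\{X'\notin S\}$.

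An evaluated offspring in $S$ would have been accepted. Hence on this event all evaluated offspring have values above $c$, and these values agree with $H$. By admissibility and Lemma 2(ii), they almost surely differ from each other and from $f(x)$. If no offspring succeeds, both rules select the best one. If an offspring succeeds, its value is below $f(x)$. Its mirror image then has value at least $f(x)$, because $x$ is their midpoint and sub-level sets are convex (compare [2, Proposition 2]). So the first successful offspring is the first successful winner, and the claim follows.

Put $M=N^\circ$ on $\Omega$ and $M=N^\ast$ otherwise. Since $\Pr(\Omega^c)\le\ell e^{-8D}$, the Cauchy–Schwarz inequality gives
$$E|\langle M-N^\circ,v\rangle|\le2\Big(E\max_j\langle N_j,v\rangle^2\Big)^{1/2}\Pr(\Omega^c)^{1/2}\le\lambda e^{-4D}\|v\|.$$
This proves (2). Finally, if $\operatorname{dist}(x,S)>\sigma\rho$, then $X'\notin S$ on $\Omega$. □

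The success probability does not appear in (2). The inequality holds even at points where almost all offspring are worse than their parent.

We mostly use a simpler form. Assume
$$\sigma\le\frac r{4D+100},\qquad\|z-x\|\le e^{2D}r.\tag{3}$$
Then $10\sigma\sqrt D\le r/4$ and $\lambda e^{-2D}<0.04$. Together with (1), this yields
$$E\langle M,z-x\rangle\ge\frac r2,\qquad E\|x+\sigma M-z\|^2\le\|x-z\|^2-\frac{\sigma r}2.\tag{4}$$

## 4. CONVERGENCE OF THE COMMA STRATEGY

### 4.1 Hitting Time of a Sub-Level Set

THEOREM 2. *Let $f$ be admissible, $B(z,r)\subseteq S=\{f\le c\}$ and $R\ge\max\{r,\|X_0-z\|\}$. Put $D=\max\{d,\lambda,\ln(R/r)\}$. With constant step-size $\sigma\le r/(4D+100)$, the parent of the $(1,\lambda^{\rm s}_{\rm ms})$-ES enters $S$ within*
$$n=\lceil8R^2/(\sigma r)\rceil$$
*iterations with probability at least $3/4$. For the largest permitted $\sigma$, this is $n=\lceil32(D+25)R^2/r^2\rceil$.*

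PROOF. Let $\tau$ be the first $k$ with $X_k\in S$ or $\|X_k-z\|>2R$. Condition (3) holds for $k<\tau$. Put $Y_0=X_0$ and $Y_{k+1}=X_k+\sigma M_k$ for $k<\tau$, with $M_k$ from Theorem 1. Then $Y_k=X_k$ for $k<\tau$, and $Y_\tau=X_\tau$ unless $X_\tau\in S$. Summing (4) gives
$$E\Big[\|Y_{\tau\wedge n}-z\|^2+\frac{\sigma r}2(\tau\wedge n)\Big]\le R^2.$$
If $S$ is not entered by time $n$, one of the two terms is at least $4R^2$. Markov's inequality concludes the proof. □

Suppose $f$ has a minimizer $z$, the target accuracy is $\varepsilon$, and $D=d$. For an $L$-Lipschitz function we can take $r=\varepsilon/L$, which gives $O(\lambda dL^2R^2/\varepsilon^2)$ evaluations. For an $L$-Lipschitz gradient we can take $r=\sqrt{2\varepsilon/L}$, which gives $O(\lambda dLR^2/\varepsilon)$.

Convergence itself requires no tuning.

COROLLARY 3. *Let $f$ be admissible and upper semicontinuous, for example convex. With $\sigma_k=\sigma_0/\sqrt{k+1}$, we have $\liminf_kf(X_k)=\inf f$ almost surely.*

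PROOF. For $c>\inf f$, the set $S=\{f\le c\}$ contains a ball $B(z,r)$. Let $k_0$ be large, and let $\tau$ be the first $k\ge k_0$ with $X_k\in S$. Apply Theorem 1 at iteration $k$ with $D=\ln k$. The second inequality of (4) then holds up to an additional term $2\sigma_k\lambda k^{-4}\|X_k-z\|$. The expectations of these terms are summable, because $E\|X_k-z\|=O(k)$. Summing as above gives $\sum_k\sigma_k\Pr(\tau>k)<\infty$, so $\tau<\infty$ almost surely. This holds for every $c>\inf f$ and every large $k_0$. □

### 4.2 Linear Convergence with Scale-Invariant Step-Size

In the scale-invariant model of [2], rates on the sphere serve to limit the speed on other functions. Theorem 1 gives a guarantee in the opposite direction.

COROLLARY 4. *Fix $\lambda$ and $\kappa$. Let $f$ be $\kappa$-conditioned around $0$, and let $\sigma_k=\sigma\|X_k\|/d$ with $\sigma=\sqrt{2/\pi}/\kappa$. Then almost surely*
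$$\limsup_{k\to\infty}\frac1k\ln\|X_k\|\le-\frac{1-o(1)}{\pi\kappa^2d},$$
*where $o(1)$ tends to zero as $d\to\infty$, uniformly in $f$.*

PROOF. Apply Theorem 1 with $D=d$, $z=0$ and $r=(1-6\sigma/\sqrt d)\|X_k\|/\kappa$. The sub-level set of Definition 1 is farther than $5\sigma_k\sqrt d$ from $X_k$. By (1) and (2), an iteration multiplies the expected squared distance by at most
$$1-\frac1d\Big(\frac{2\sigma}\kappa\sqrt{\frac2\pi}-\sigma^2-o(1)\Big)=1-\frac{2-o(1)}{\pi\kappa^2d}.$$
Markov's inequality and the Borel–Cantelli lemma give the almost sure rate. □

For $\kappa=1$ and $\lambda=2$, the constant equals the optimal asymptotic progress per iteration on the sphere, $\max_\sigma(\sigma\sqrt{2/\pi}-\sigma^2/2)=1/\pi$.

### 4.3 Linear Convergence with Path Length Control

We now remove the knowledge of the distance to the optimum. In this subsection $f$ is $\kappa$-conditioned around $x^\ast=0$, and the horizon satisfies
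$$n\ge3200^2D\kappa^2,\qquad D=\max\{d,\lambda,\ln n\}.\tag{5}$$
If $\lambda\le d$ and $\kappa\le e^d$, a horizon $n=O(d\kappa^2)$ suffices. We first describe a single block.

LEMMA 5. *Run $n$ iterations with step-size $\sigma$ from a given point. Put $U=\sigma\sqrt{Dn}$ and $R_k=\|X_k\|$. There is a random variable $\xi\ge0$ with $E\xi^2\le81$ such that*
$$R_k\le\big(R_0-400\,Uk/n\big)_++\xi U\qquad\text{for all }k\le n.$$

PROOF. Let $\bar R=8\kappa(D+25)\sigma$. By (5), $\bar R\le U$.

If $R_k\ge\bar R$, apply Theorem 1 with $z=0$, $r=R_k/(2\kappa)$ and a sub-level set $S\subseteq B(0,R_k/2)$. Condition (3) holds, and $\operatorname{dist}(X_k,S)>5\sigma\sqrt D$. Using $\sqrt{1+t}\le1+t/2$, (1) and (4), the increment $\Delta_k=R_{k+1}-R_k$ satisfies
$$E[\Delta_k\mid X_k]\le-\frac\sigma{4\kappa}+\frac{\sigma^2D}{R_k}\le-\frac\sigma{8\kappa}\le-\frac{400U}n.$$
For every value of $R_k$, (1) gives $E[\Delta_k^2\mid X_k]\le2U^2/n$. By Doob's inequality, the martingale $Z_k=\sum_{i<k}(\Delta_i-E[\Delta_i\mid X_i])$ therefore has $E\max_{k\le n}Z_k^2\le8U^2$.

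If $R_i\ge\bar R$ for all $i<k$, then $R_k\le R_0-400Uk/n+Z_k$. Otherwise let $j<k$ be the last index with $R_j<\bar R$. Then $R_k\le\bar R+|\Delta_j|+Z_k-Z_{j+1}$. In both cases the claim holds with
$$\xi U=U+\max_j|\Delta_j|+2\max_k|Z_k|,$$
and $(E\xi^2)^{1/2}\le1+5\sqrt2<9$. □

THEOREM 3. *Let $f$ be $\kappa$-conditioned around $0$, and assume (5). For every $X_0$ and every $\sigma_0>0$, the $(1,\lambda^{\rm s}_{\rm ms})$-ES with path length control satisfies*
$$E\|X_k\|\le25\Big(\frac34\Big)^{\lfloor k/n\rfloor}\Big(U_0+\frac{\|X_0\|^2}{1000\,U_0}\Big),\qquad U_0=\sigma_0\sqrt{Dn}.$$
*If $T_k$ is the number of evaluations up to iteration $k$, then almost surely*
$$\limsup_{k\to\infty}\frac1{T_k}\ln\|X_k\|\le-\frac{\ln(4/3)}{\lambda n}.$$

PROOF. Consider one block, with the notation of Lemma 5 and $t=R_0/U$. Let
$$F=U+\frac{R_0^2}{1000\,U}=U\Big(1+\frac{t^2}{1000}\Big),$$
and let $F'$ be the same quantity at the start of the next block. We show that $EF'\le\frac34F$.

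*Case $t\le100$.* Here $R_n\le\xi U$. Doubling requires $\xi\ge100$, which has probability at most $0.0081$. Hence $EF'\le0.52U+2\cdot81\,U/1000<\frac34U$.

*Case $100<t\le400$.* Again $R_n\le\xi U$. Thus $EF'\le2.17U$, whereas $F\ge11U$.

*Case $t>400$.* Here $R_n\le(t-400+\xi)U$. If $\xi\le200$, the distance has dropped by at least $200U$, so the step-size doubles. The event $\xi>200$ has probability at most $0.0021$, and on it $F'\le2U+4(t^2+\xi^2)U/1000$. Therefore
$$EF'\le\big(2.33+0.51\,t^2/1000\big)U\le\tfrac34F.$$

Finally, $R_0\le16F$, so Lemma 5 gives $ER_k\le R_0+9U\le25F$ throughout the block. This proves the first claim. The second follows from Markov's inequality, the Borel–Cantelli lemma and $T_k\le\lambda k+1$. □

REMARK 1. *If $\kappa$ is unknown, run copies with $n=2^jd$, give copy $j$ a share of the iterations proportional to $j^{-2}$, and report the best parent. Its distance to the optimum is at most $\kappa$ times that of any copy. For $\lambda\le d$ and $\kappa\le e^d$, this costs a factor $O(\ln^2(2\kappa))$ in the rate.*

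### 4.4 Unreliable Comparisons

Robustness also concerns rugged or noisy functions. We let an adversary decide every comparison between similar values. We also allow the sampling radius $\tau$ to differ from the step-size, as with rescaled mutations [3].

THEOREM 4. *Let $f$ be convex and $L$-Lipschitz with a minimizer $x^\ast\in B(X_0,R)$. Let $\kappa=LR/\varepsilon\ge1$, $D=\max\{d,2,\ln\kappa\}$, and*
$$0<\sigma\le\frac\varepsilon{16Ld},\qquad0<\tau\le\frac\varepsilon{20L\sqrt D},\qquad w=\frac{\tau\varepsilon}{200R\sqrt{\ln(2\kappa)}}.$$
*Let $X_{k+1}=X_k+\sigma s_kN_k$, where the sign $s_k$ points to the better of $X_k\pm\tau N_k$ whenever their values differ by at least $w$. Otherwise $s_k$ may depend arbitrarily on $N_k$ and the past. Then, with probability at least $3/4$, some $k\le\lceil64LR^2/(\sigma\varepsilon)\rceil$ has $f(X_k)\le f(x^\ast)+\varepsilon$.*

PROOF. Scale $f$ so that $L=1$. Consider a parent $x$ with $f(x)>f(x^\ast)+\varepsilon$ such that $v=x^\ast-x$ has norm at most $2R$. Put
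$$P(u)=f(x-\tau u)-f(x+\tau u),\qquad p=\gamma(|P|<w).$$
The function $P$ is odd and $2\tau$-Lipschitz. Isoperimetry gives
$$p\ge2\Phi\Big(\frac w{2\tau}\Big)-1\ge\frac w{4\tau}\ge\frac1{800\kappa^2}\ge2e^{-8D}.$$

A subgradient $g$ at $y=x\pm\tau u$ satisfies $\langle g,v\rangle\le f(y+v)-f(y)\le-\varepsilon+2\tau\|u\|$. Hence, almost everywhere,
$$\langle\nabla P(u),v\rangle\ge\tau\varepsilon\Big(1-\Big(\frac{\|u\|}{5\sqrt D}-1\Big)_+\Big).$$
The positive part has Gaussian mean at most $e^{-8D}\le p/2$. Let $\psi$ be $P/w$ clipped to $[-1,1]$. Gaussian integration by parts gives
$$E[\langle N,v\rangle\psi(N)]=\frac1wE\big[\langle\nabla P,v\rangle1_{\{|P|<w\}}\big]\ge\frac{\tau\varepsilon p}{2w}=100Rp\sqrt{\ln(2\kappa)}.$$

The selected sign $s$ equals $\psi(N)$ unless $|P(N)|<w$. For $Z=\langle N,v\rangle/\|v\|$ we have $Ee^{Z^2/4}=\sqrt2$. By Jensen's inequality,
$$E\big[Z^2\,\big|\,|P|<w\big]\le4\ln(\sqrt2/p)\le44\ln(2\kappa).$$
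Replacing $\psi$ by $s$ therefore loses at most $2\|v\|p\sqrt{44\ln(2\kappa)}\le27Rp\sqrt{\ln(2\kappa)}$. It follows that
$$E\langle sN,v\rangle\ge\frac{\tau\varepsilon p}{4w}\ge\frac\varepsilon{16}.$$
So the expected squared distance to $x^\ast$ decreases by at least $\sigma\varepsilon/8-\sigma^2d\ge\sigma\varepsilon/16$. The stopping argument of Theorem 2 completes the proof. □

Take $L=R=1$ and the largest permitted $\sigma$ and $\tau$. Then $O(d/\varepsilon^2)$ comparisons suffice, even if $f$ is perturbed arbitrarily by an amount of order $\varepsilon^2/\sqrt d$, up to logarithms. For $\varepsilon\ge d^{-1/2}$ this is, up to logarithms, the tolerance threshold that Risteski and Li [14] established for polynomial algorithms using function values on a bounded convex domain.

## 5. LOWER BOUNDS

### 5.1 Plus Selection

An *isotropic plus strategy* proceeds in rounds. Knowing $f$ and the whole past, it chooses $\ell\ge1$ and step-sizes $\sigma_j>0$ and $\sigma_j'\ge0$ for $j\le\ell$. It then draws $N_1,\dots,N_\ell$ and moves to the best of the points $X$, $X+\sigma_jN_j$ and $X-\sigma_j'N_j$. The round is charged only $\ell$ evaluations.

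This class contains the $(1+\lambda)$-ES and, for even $\lambda$, its mirrored version. On the function below it also contains the sequential strategies of [2], as the case $\ell=1$, because the mirror image of an improving offspring cannot improve.

Let $d=2m$ and $\kappa\ge1$. Write $p(x)$ and $q(x)$ for the Euclidean norms of the first and the last $m$ coordinates, and define
$$f(x)=p(x)+\kappa\,q(x),\qquad a^2=\frac{\min\{\kappa^2,m\}}{4000}.\tag{6}$$
This norm is $\sqrt2\kappa$-conditioned. The next lemma shows that an improving step can hardly reduce $p$ without reducing $f$ by much more.

LEMMA 6. *Assume $a\ge1$. Let $\Lambda\le f(x)\le f_0$, $t=a^2/(4f_0)$, $\sigma>0$ and $Y=x+\sigma N$. Then*
$$W=\Big(\exp\Big(t[p(x)-p(Y)]-\frac t8[f(x)-f(Y)]\Big)-1\Big)1_{\{f(Y)<\Lambda\}}$$
*satisfies $EW\le3e^{-a^2/4}$.*

PROOF. Write $p=p(x)$ and $q=q(x)$. By rotation invariance within each block,
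$$p(Y)^2=(p-\sigma\alpha)^2+\sigma^2\chi_1^2,\qquad q(Y)^2=(q-\sigma\beta)^2+\sigma^2\chi_2^2.$$
Here $\alpha,\beta$ are standard normal, $\chi_1^2,\chi_2^2$ are chi-squared with $m-1$ degrees of freedom, and all four are independent. We have $p-p(Y)\le\sigma\alpha$ and $W\le e^{a^2/4}$. Each of the events
$$\{\alpha>a\},\qquad\{\beta>a\},\qquad\{\chi_2^2\notin[m/2,2m]\}$$
has probability at most $e^{-a^2/2}$. For the last one, this follows from the Chernoff bound $2e^{-m/20}$.

*Large steps: $\sigma>16aq/m$.* Outside these three events, $f(Y)<f(x)$ implies $q(Y)<q+\sigma a$. Squaring gives $\sigma^2m/2<4\sigma aq+\sigma^2a^2$, and hence $\sigma<16aq/m$, a contradiction. So $W=0$ outside the three events, and the claim follows.

*Small steps: $\sigma\le16aq/m$.* The event $\chi_2^2>2m$ contributes at most $e^{-a^2/4}$. Condition on $\chi_1$ and on a value $\chi_2^2\le2m$. Then $\sigma a\le0.004q$ and $\sigma\chi_2\le0.36q$. Viewed as a function $G(\alpha,\beta)$, the value $f(Y)$ is therefore $\sigma$-Lipschitz in $\alpha$ and satisfies $\partial_\beta G\le-\kappa\sigma/2$ for $\beta\le a$.

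Let $b(\alpha)=\inf\{\beta\le a:G(\alpha,\beta)<\Lambda\}$, with $b(\alpha)=a$ if this set is empty. The function $b$ is $(2/\kappa)$-Lipschitz. For $\beta\le a$, the event $f(Y)<\Lambda$ is the event $\beta>b(\alpha)$, and on it
$$f(x)-f(Y)\ge\tfrac12\kappa\sigma(\beta-b(\alpha)).$$
Put $u=t\sigma$. Since $\kappa q\le f_0$, we have $u\le4a^3/(m\kappa)\le a/\kappa$. Define
$$\Gamma=\big(e^{u\alpha-u\kappa(\beta-b(\alpha))/16}-1\big)1_{\{\beta>b(\alpha)\}}.$$
Then $W\le\Gamma$ on $\{\beta\le a\}$, and $\Gamma\ge-1$ everywhere. Conditionally, $EW\le E\Gamma+2e^{-a^2/4}$. It remains to prove $E\Gamma\le0$.

The normal hazard rate satisfies $\varphi(y)/\bar\Phi(y)\le y_++1$. For $b\le a$ this gives $\Pr(\beta\ge b+1/a\mid\beta>b)\ge e^{-3}$, so
$$E\big[e^{-u\kappa(\beta-b)/16}\,\big|\,\beta>b\big]\le1-e^{-3}\frac{u\kappa}{32a}\le e^{-u\kappa/(700a)}.$$
A shift of $\alpha$, the Lipschitz bound on $b$ and the hazard bound give
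$$E\big[e^{u\alpha}\bar\Phi(b(\alpha))\big]=e^{u^2/2}E\bar\Phi(b(\alpha+u))\le e^{u^2/2+4au/\kappa}E\bar\Phi(b(\alpha)).$$
The two exponents add up to at most $u\big(4.5\,a/\kappa-\kappa/(700a)\big)$. This is negative because $\kappa^2\ge4000a^2$. Hence $E\Gamma\le0$. □

THEOREM 5. *Let $f$ and $a$ be given by (6), and let $X_0\ne0$ satisfy $\kappa q(X_0)\le p(X_0)$. For every isotropic plus strategy, with probability at least $1-e^{6-a^2/32}$, all parents obtained within the first $e^{a^2/4}$ evaluations satisfy*
$$\|X_k\|\ge\|X_0\|/3\qquad\text{and}\qquad f(X_k)\ge f(X_0)/4.$$

PROOF. The statement is trivial if $a<1$. Put $f_0=f(X_0)$, $t=a^2/(4f_0)$ and
$$V_k=\exp\Big(t[p(X_0)-p(X_k)]-\frac t8[f_0-f(X_k)]\Big).$$
Consider one offspring of a round, and condition on the other Gaussian vectors of that round. If the offspring improves on the parent, it beats its mirror image by convexity. Up to a null set, it is therefore selected exactly when its value is below $\Lambda$, the best value among the parent and the offspring built from the other vectors.

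Thus $V_{k+1}/V_k-1$ is a sum of at most $2\ell$ terms covered by Lemma 6. If $T_k$ is the number of evaluations charged so far, $V_k\exp(-6T_ke^{-a^2/4})$ is a nonnegative supermartingale starting at $1$.

By assumption $p(X_0)\ge f_0/2$. So $p(X_k)\le p(X_0)/2$ implies $V_k\ge e^{tf_0/8}=e^{a^2/32}$. By the maximal inequality, this happens while $T_k\le e^{a^2/4}$ with probability at most $e^{6-a^2/32}$. Otherwise $p(X_k)>p(X_0)/2\ge\max\{\|X_0\|/3,f_0/4\}$, which gives both claims. □

The condition on $X_0$ holds on half the volume of every sub-level set. For $\kappa=\sqrt d$, plus selection thus needs $e^{\Omega(d)}$ evaluations to divide $f$ by five. By Theorem 2, the comma strategy with any fixed even $\lambda$ needs $O(d^2)$.

### 5.2 Arbitrary Comparison-Based Algorithms

The following bound shows that Theorem 2 is close to optimal. It is included for completeness and is not claimed as new. The device of keeping a product posterior over hidden Gaussian vectors is also used in [11].

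PROPOSITION 7. *There are absolute constants $c,C>0$ with the following property. Let $\kappa=LR/\varepsilon\in[C,c\sqrt d]$. Suppose a randomized algorithm uses at most $T$ comparisons and returns an $\varepsilon$-minimizer with probability at least $1/2$, for every convex $L$-Lipschitz function with a minimizer in $B(0,R)$. Then $T\ge c\,d\kappa^2/\ln\kappa$.*

PROOF. Scale to $L=R=2$ and put $k=\lfloor1/(16\varepsilon^2)\rfloor$. By the choice of constants, $2\le k\le d/100$ and $d$ is large. Let $g_1,\dots,g_k$ be independent centered normal vectors with covariance $I/d$, and let
$$f(x)=\max\{\langle g_1,x\rangle,\dots,\langle g_k,x\rangle,\|x\|-2\}.$$
With probability at least $5/6$, all singular values of the matrix with rows $g_i$ lie in $[1/2,2]$ [19]. In that case $f$ is $2$-Lipschitz, and some $z\in B(0,1)$ has $\langle g_i,z\rangle=-1/(2\sqrt k)$ for all $i$. Every $\varepsilon$-minimizer $x$ then satisfies $\|x\|\le2$ and $\langle s,x\rangle\le-1/4$, where $s=k^{-1/2}\sum_ig_i$. After fixing the random seed and replacing longer outputs by $0$, we may assume that the output obeys $\|x\|\le2$ and
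$$E\langle s,x\rangle^2\ge1/48.\tag{7}$$

We reveal extra information so that the $g_i$ remain conditionally independent. When distinct points $y,y'$ are compared, let $t_i$ be the maximum of $\langle g_i,\cdot\rangle$ over the nonzero points among them. Take the conditional median of $\max_it_i$ and reveal which $t_i$ exceed it. Their exceedance probabilities satisfy $\prod_i(1-p_i)=1/2$, so $1/2\le\sum_ip_i\le\ln2$. The answer therefore has entropy at most $1+\ln k$, and it names exactly one index with probability at least $1/4$. Repeat until it names exactly one index $i$. The result of the comparison is then almost surely a function of $g_i$, and we reveal it.

Each full transcript $\Pi$ corresponds to a product event, and the entropy of $\Pi$ is $\mathcal H\le T(4+4\ln k+\ln3)$. Let $\mu_i$ be the conditional mean of $g_i$, and let $K_i$ be the relative entropy of its conditional law with respect to its prior. Then $E\sum_iK_i=\mathcal H$. The variational formula for relative entropy gives
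$$\|\mu_i\|^2\le2K_i/d,\qquad E[\langle g_i,x\rangle^2\mid\Pi]\le(16K_i+6)/d.$$
Conditional independence gives $E\langle\mu_i,\mu_j\rangle=E\langle g_i,g_j\rangle=0$ for $i\ne j$. Splitting into conditional mean and variance, we obtain
$$E\langle s,x\rangle^2\le\frac4k\sum_iE\|\mu_i\|^2+\frac1k\sum_iE\langle g_i,x\rangle^2\le\frac{24\mathcal H}{kd}+\frac6d.$$
Together with (7), this forces $\mathcal H=\Omega(kd)$, which proves the claim. □

## 6. DISCUSSION

On the sphere, letting $\lambda$ grow from four to infinity in the $(1,\lambda^{\rm s}_{\rm ms})$-ES gains a few percent [2]. On convex functions, the same change turns a worst-case cost of order $d\kappa^2$, for $\kappa\le e^d$, into one that is at least exponential in $\min\{\kappa^2,d\}$. In this sense sequential selection with a finite population achieves its purpose: it comes close to elitist speed on the sphere and keeps a guarantee that its elitist limit does not have.

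The proofs locate the difference in the use of failed offspring. Their ranking carries information about the direction to the optimum, and Theorem 1 shows that comma selection extracts it at any success probability. A plus strategy discards this ranking. In a sharp valley it descends to the valley floor long before it has advanced along it, and no choice of step-sizes prevents this. Mirroring enters through the bound $\gamma(A_j)\le1/2$, which makes the constant in (2) independent of $\lambda$ and $f$.

Several questions remain. A factor $\ln\kappa$ separates Theorem 2 from Proposition 7. The numerical constants in Theorems 3 to 5 were chosen for short proofs and are not parameter recommendations. Odd $\lambda$, recombination and the usual exponentially fading evolution path are not treated. Theorem 5 concerns isotropic sampling and does not apply to elitist strategies with covariance matrix adaptation.

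## References

[1] Y. Akimoto, A. Auger, T. Glasmachers, and D. Morinaga. Global linear convergence of evolution strategies on more than smooth strongly convex functions. *SIAM Journal on Optimization*, 32(2):1402–1429, 2022.

[2] A. Auger, D. Brockhoff, and N. Hansen. Analyzing the impact of mirrored sampling and sequential selection in elitist evolution strategies. In *Foundations of Genetic Algorithms (FOGA XI)*. ACM, 2011.

[3] H.-G. Beyer. Mutate large, but inherit small! In *Parallel Problem Solving from Nature (PPSN V)*. Springer, 1998.

[4] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216, 1975.

[5] D. Brockhoff, A. Auger, N. Hansen, D. V. Arnold, and T. Hohm. Mirrored sampling and sequential selection for evolution strategies. In *Parallel Problem Solving from Nature (PPSN XI)*, pages 11–21. Springer, 2010.

[6] A. Gissler. Linear convergence of evolution strategies to local minima by coupling with quadratic models. arXiv:2611.32263, 2026.

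[7] T. Glasmachers. Global convergence of the (1+1) evolution strategy to a critical point. *Evolutionary Computation*, 28(1):27–53, 2020.

[8] N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evolutionary Computation*, 9(2):159–195, 2001.

[9] N. Keller, E. Mossel, and A. Sen. Geometric influences. *Annals of Probability*, 40(3):1135–1166, 2012.

[10] K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001. (The inscribed-ball argument in Theorem 2 follows this analysis of normalized subgradient steps.)

[11] Y. P. Liu, R. Peng, A. Stepin, and C. Tang. Near-optimal oracle bounds for isotropic rounding. arXiv:2610.06706, 2026.

[12] A. I. Oyman, H.-G. Beyer, and H.-P. Schwefel. Where elitists start limping: Evolution strategies at ridge functions. In *Parallel Problem Solving from Nature (PPSN V)*. Springer, 1998.

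[13] V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Mathematical Notes*, 59:69–74, 1996.

[14] A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. In *Advances in Neural Information Processing Systems 29*, 2016.

[15] K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

[16] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18(52):1–11, 2017.

[17] V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18, 1978.

[18] C. Touré, A. Auger, and N. Hansen. Global linear convergence of evolution strategies with recombination on scaling-invariant functions. arXiv:2107.08847, 2021.

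[19] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010. Corollary 5.35.

[20] C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.
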